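\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ub}{\overline{U}}
\newcommand{\hs}{\hat s}
\newcommand{\hi}{\hat\imath}
\newcommand{\hu}{\hat u}
\newcommand{\hv}{\hat v}
\newcommand{\hx}{\hat x}
\newcommand{\hC}{\hat C}
\newcommand{\dd}{\,\mathrm{d}}

\title[The Long Run of Optimal SIRS Vaccination]{The Long Run of Optimal SIRS Vaccination: Persistence, Convergence for Small Discount Rates, and Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

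\begin{document}

\begin{abstract}
We study the long-run behaviour of optimal vaccination in the discounted SIRS model of Federico, Ferrari and Torrente, with reproduction number above one. Suppose first that the running cost is a smooth, convex, increasing function of prevalence plus a smooth, strongly convex, increasing function of the flow of doses. Then, at every positive discount rate, exactly one endemic steady state is optimal, and prevalence stays bounded away from zero along every optimal trajectory. Elimination is thus never optimal, contrary to what simulations had suggested. For all sufficiently small discount rates, every optimal trajectory converges exponentially to that steady state, and the policy converges too. For quadratic costs we give an explicit sufficient condition, which holds in the benchmark calibration of the model (weekly discount rate $0.005/52$). Convergence can fail when the cost also has a linear term in the susceptibles. If the uncontrolled endemic equilibrium is weakly damped, then for every small discount rate and small enough vaccination capacity there are convex increasing costs for which every optimal trajectory approaches a nonconstant periodic orbit.
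\end{abstract}

\maketitle

\noindent\textbf{Keywords}: SIRS model; optimal vaccination; turnpike theorem; uniform persistence; optimal cycles.

\smallskip
\noindent\textbf{MSC2020 subject classification}: 49K15, 49N20, 93D20, 92D30.

\smallskip
\noindent\textbf{JEL classification}: C61, I12, I18.

\section{Introduction}

When immunity wanes, a vaccination programme has no natural end, and the main questions about it concern the long run. Should the disease be driven to extinction? Does the best policy settle at a constant rate, or should campaigns recur? These questions are hard because the dynamics are bilinear. The planner's problem is then not convex even if the costs are, so a steady state of the first-order conditions need not be optimal, and need not attract the optimal trajectories.

Federico, Ferrari and Torrente \cite{FFT} formulate the problem in a SIRS model and prove a verification theorem for it. On the long run they report two numerical findings, both for a cost that is quadratic in prevalence and in the flow of doses. The first is that the optimal vaccination rate appears always to converge. Their discussion of equilibria takes this as an assumption \cite[Section 4.1]{FFT}. The second is that the optimal policy brings prevalence to zero when the reproduction number and the rate of loss of immunity are small.

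The economics of eradication is studied in \cite{GP} and, for a planner facing one state variable, in \cite{BH}. Closest to our setting, Abel and Panageas \cite{AP} consider distancing and vaccination with waning immunity, and find that the optimal policy leads to an endemic steady state even though a disease-free one is attainable. Steady states of optimal lockdowns under SIRS dynamics are analysed in \cite{GLN}. Grass et al.\ \cite{Grass} find numerically that perpetual waves can be optimal in a larger lockdown model, and a turnpike for a pandemic control problem is exhibited numerically in \cite{Melhani}. We know of no earlier proof, for SIRS vaccination, either that all optimal trajectories converge or that they can cycle.

In this paper we prove results of both kinds. We assume that the reproduction number exceeds one and take the running cost
\[
\alpha s+f(i)+g(us).
\]
Here $s$ and $i$ are the susceptible and infected fractions, $u$ is the vaccination rate, $\alpha\ge0$, and $f,g$ are $C^2$, convex and increasing, with $g''>0$. The case study of \cite{FFT} has $\alpha=0$.

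Our first result (Theorem \ref{thm:persist}) holds for $\alpha=0$ and every discount rate $r>0$. Exactly one endemic steady state is optimal, it is found from a scalar equation, and the disease is uniformly persistent under optimal policies. The economic message agrees with \cite{AP}. It shows that the elimination reported in \cite{FFT} is not a property of the optimal policy.

Our main result (Theorem \ref{thm:conv}) proves the convergence conjectured in \cite{FFT} for $\alpha=0$, all such $f$ and $g$, and all sufficiently small $r$. The threshold for $r$ does not depend on the initial state. The theorem allows the control constraint to bind in the limit, and it covers the singular case in which the optimal steady state approaches the disease-free boundary as $r\downarrow0$. For quadratic costs we obtain an explicit condition, which holds in the benchmark calibration of \cite{FFT}. We do not settle convergence for $\alpha=0$ and arbitrary $r$.

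Our third result (Theorem \ref{thm:cycles}) shows that convergence is false in the general class of costs of \cite{FFT}, where a cost on susceptibles is explicitly contemplated. If the uncontrolled equilibrium is weakly damped, $r$ is below an explicit bound and the vaccination capacity is small, then for suitable $\alpha>0$ and $g$ \emph{every} optimal trajectory approaches a periodic orbit. Any constant policy would let the waves die out, but the planner chooses to sustain them.

That patience leads to stability is a classical theme for convex problems \cite{Rock,Sch}. For nonconvex problems we borrow the idea of adding a storage function to the cost and using the resulting value function in a Lyapunov argument \cite{GGHKW,GGT}. Here the storage function is linear in $s+i$ and $\ln i$, hence unbounded, and a quadratic upper bound on the modified value function is not available. We use instead a global semiconcavity inequality for the original value function at the steady state, with control of its dependence on $r$. For cycles we use a discounted form of the frequency test of \cite{BFG} and a Poincar\'e--Bendixson argument. Such arguments for discounted problems go back to Colonius and Sieveking \cite{CS}; we prove the version we need. The regularity results of \cite{FFT} are not used.

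Section \ref{sec:setting} sets up the problem and Section \ref{sec:main} contains the three theorems. Section \ref{sec:case} applies them to the calibrations of \cite{FFT}, and Section \ref{sec:concl} lists what is left open. Auxiliary facts are proved in the Appendix.

\section{Problem Formulation}\label{sec:setting}

\subsection{The Controlled SIRS Model}

Let $\beta$, $\gamma$ and $\eta$ be the positive rates of transmission, recovery and loss of immunity. Throughout, $\mathcal R_o:=\beta/\gamma>1$. A \emph{policy} is a measurable function $u:\R_+\to U:=[0,\Ub]$, where $\Ub>0$. The state $X=(S,I)$ solves
\begin{equation}\label{eq:SI}
S'=-\beta SI-uS+\eta(1-S-I),\qquad I'=(\beta S-\gamma)I,
\end{equation}
and the immune fraction $R=1-S-I$ satisfies $R'=\gamma I-\eta R+uS$. The initial state $x=(s,i)$ lies in
\[
\M:=\{(s,i):\ s>0,\ i>0,\ s+i<1\},
\]
which is invariant \cite[Lemma A.1]{FFT}. We set
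\[
\hs:=\frac\gamma\beta,\qquad k:=\gamma+\eta,\qquad v_0:=\eta(1-\hs),\qquad u_0:=\frac{v_0}{\hs}=\eta(\mathcal R_o-1),
\]
\[
v(i):=v_0-ki,\qquad i_0:=\frac{v_0}{k},\qquad i_1:=\frac{v_0-\Ub\hs}{k}.
\]
A \emph{steady state} is a point of $\M$ that is kept fixed by a constant policy. The steady states are
\[
\hx=(\hs,\hi),\qquad \hi\in[i_1,i_0],\quad \hi>0,
\]
with flow of doses $\hv:=v(\hi)$ and rate $\hu:=\hv/\hs$. Thus $i_0$ is the endemic prevalence without vaccination, and $u_0$ is the critical rate for elimination.

\subsection{The Social Planner Problem}

Given $r>0$, the planner's cost functional and value function are
\[
J(x;u):=\int_0^\infty e^{-rt}C(S(t),I(t),u(t))\dd t,\qquad V(x):=\inf_u J(x;u).
\]

\begin{assumption}\label{ass}
$C(s,i,u)=\alpha s+f(i)+g(us)$, where $\alpha\ge0$ and:
\begin{itemize}
\item[(i)] $f\in C^2([0,1])$ is convex, $f(0)=0$, and $f'>0$ on $(0,1]$;
\item[(ii)] $g\in C^2(\R_+)$, $g(0)=0$, $g'(0)\ge0$, and $g''>0$.
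\end{itemize}
\end{assumption}

Assumption \ref{ass} is in force from now on. These costs satisfy \cite[Assumption 2.1]{FFT}. Optimal policies exist (Lemma \ref{lem:basic}), and we do not assume that they are unique. Policies that agree a.e.\ are identified, and limits of policies refer to a suitable representative. A steady state $\hx$ is \emph{optimal} if the constant policy $\hu$ is optimal for the initial state $\hx$.

\section{The Long-Run Solution to the Social Planner Problem}\label{sec:main}

\subsection{Optimal Steady States}

Define
\begin{equation}\label{eq:Lambda}
P_i(z):=z^2+(\eta+\beta i)z+k\beta i,\qquad
\Lambda(i):=\beta i f'(i)+r\alpha-g'(v(i))P_i(r).
\end{equation}
Fix a steady state $\hx$, write $\hC:=C(\hs,\hi,\hu)$, and introduce the deviations
\[
\xi:=s-\hs,\quad \zeta:=i-\hi,\quad \omega:=us-\hv,\quad y:=\ln(i/\hi),\quad \varphi:=\zeta-\hi y\ge0 .
\]
The same letters denote these functions along a trajectory. Then \eqref{eq:SI} gives
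\begin{equation}\label{eq:dev}
\xi'=-(\eta+\beta I)\xi-k\zeta-\omega,\qquad \zeta'=\beta I\xi,\qquad y'=\beta\xi,\qquad \varphi'=\beta\xi\zeta .
\end{equation}
To $\hx$ we attach the constants
\begin{equation}\label{eq:mult}
\nu:=\frac{\Lambda(\hi)}{P_{\hi}(r)+r\hu},\qquad
\lambda:=g'(\hv)+\nu,\qquad
\rho:=\frac{(r+\eta)\lambda+\nu\hu-\alpha}{\beta\hi}.
\end{equation}
Since $P_{\hi}(r)=r(r+\eta)+(r+k)\beta\hi$, they satisfy
\begin{equation}\label{eq:euler}
f'(\hi)=(r+k)\lambda+r\rho .
\end{equation}
Finally, let
\[
B_f:=f(i)-f(\hi)-f'(\hi)\zeta\ge0,\qquad B_g:=g(us)-g(\hv)-g'(\hv)\omega\ge0,
\]
\[
L:=B_f+B_g+\nu(\hu-u)s,\qquad \Pi:=\lambda(\xi+\zeta)+\rho\hi y .
\]

\begin{lemma}\label{lem:id}
For every $x\in\M$ and every policy $u$,
\begin{equation}\label{eq:id}
J(x;u)=\frac{\hC}{r}+\Pi(x)+\int_0^\infty e^{-rt}(L+r\rho\varphi)\dd t .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:dev}--\eqref{eq:euler} and $\hi y=\zeta-\varphi$,
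\begin{align*}
\Pi'-r\Pi&=-\lambda\big((r+\eta)\xi+(r+k)\zeta+\omega\big)+\rho\beta\hi\xi-r\rho(\zeta-\varphi)\\
&=(\nu\hu-\alpha)\xi-f'(\hi)\zeta-\lambda\omega+r\rho\varphi .
\end{align*}
Add $C-\hC=\alpha\xi+f'(\hi)\zeta+g'(\hv)\omega+B_f+B_g$ and use $\omega-\hu\xi=(u-\hu)S$. The result is
\[
C-\hC+\Pi'-r\Pi=L+r\rho\varphi .
\]
Now integrate against $e^{-rt}$. There is no contribution from infinity, because $|y'|\le\beta$.
\end{proof}

\begin{proposition}\label{prop:nec}
Let $\hx$ be an optimal steady state. Then
\begin{equation}\label{eq:first}
\Lambda(\hi)(\hu-u)\ge0\qquad\text{for all }u\in U .
\end{equation}
If moreover $0<\hu<\Ub$, then for all $z\in\mathbb C$ with $\operatorname{Re}z=r/2$,
\begin{equation}\label{eq:second}
g''(\hv)\,|P_{\hi}(z)|^2+\beta^2\hi\big(f'(\hi)+\hi f''(\hi)-(r+k)g'(\hv)\big)\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
Start from $\hx$ and apply the constant rate $\hu+\varepsilon(u-\hu)$, with $\varepsilon>0$ small. The energy \eqref{eq:energy} for this rate is nonincreasing. It is convex, with a nondegenerate minimum at distance $O(\varepsilon)$ from $\hx$. Hence $|X(t)-\hx|=O(\varepsilon)$ uniformly in $t$, and \eqref{eq:id} gives
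\[
J-\hC/r=\varepsilon\,\nu(\hu-u)\hs/r+O(\varepsilon^2).
\]
This proves \eqref{eq:first}.

If $0<\hu<\Ub$, then $\nu=0$, so $r\rho=f'(\hi)-(r+k)g'(\hv)$. Given $\psi\in C_c^\infty((0,\infty))$, put $I=\hi e^{\varepsilon\psi}$ and $S=\hs+\varepsilon\psi'/\beta$, and define $\omega$, hence $u$, by \eqref{eq:dev}. For small $\varepsilon$ this is an admissible trajectory from $\hx$, and $\beta\omega=-\varepsilon P_{\hi}(\frac{\mathrm d}{\mathrm dt})\psi+O(\varepsilon^2)$. The term of order $\varepsilon^2$ in \eqref{eq:id} yields
\[
\int_0^\infty e^{-rt}\Big[g''(\hv)\big(P_{\hi}(\tfrac{\mathrm d}{\mathrm dt})\psi\big)^2+\beta^2\hi\big(\hi f''(\hi)+r\rho\big)\psi^2\Big]\dd t\ge0 .
\]
Take $\psi(t)=\chi(t/T)\operatorname{Re}e^{zt}$ with $0\neq\chi\in C_c^\infty((0,1))$, divide by $T$, and let $T\to\infty$. The limit is a positive multiple of the left-hand side of \eqref{eq:second}.
\end{proof}

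\subsection{Persistence of the Disease}

\begin{theorem}\label{thm:persist}
Let $\alpha=0$ and $r>0$.
\begin{enumerate}
\item There is exactly one optimal steady state $\hx=(\hs,\hi)$. It is given by $\hi=\max\{i_1,i^\sharp\}$, where
\begin{equation}\label{eq:isharp}
i^\sharp:=\max\Big\{i\in(0,i_0]:\ f'(i)\le g'(v(i))\Big(r+k+\frac{r(r+\eta)}{\beta i}\Big)\Big\}.
\end{equation}
In particular $\hu<u_0$.
\item There is $\iota>0$ such that $\liminf_{t\to\infty}I(t)\ge\iota$ along every optimal trajectory in $\M$. If an optimal policy has a limit, the limit is $\hu$.
\item As $r\downarrow0$, $\hi$ converges. Its limit is zero if and only if $\Ub\ge u_0$ and $f'(0)\ge kg'(v_0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1.} The function
\[
\Psi_r(i):=\frac{\Lambda(i)}{\beta i}=f'(i)-g'(v(i))\Big(r+k+\frac{r(r+\eta)}{\beta i}\Big)
\]
is strictly increasing on $(0,i_0]$ and tends to $-\infty$ at $0$. Condition \eqref{eq:first} allows $\Psi_r(\hi)>0$ only if $\hi=i_1$, and $\Psi_r(\hi)<0$ only if $\hi=i_0$. So it holds at $\hi=\max\{i_1,i^\sharp\}$ and at no other steady state.

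At this steady state $\nu(\hu-u)\ge0$ on $U$. Hence $L\ge0$ and $\nu\hu\ge0$. We claim that $\lambda>0$. This is clear if $\nu>0$. Otherwise $\nu\hu=0$, so $\rho$ has the sign of $\lambda$, and the claim follows from \eqref{eq:euler}. As $\nu\le\lambda$, \eqref{eq:mult} gives
\begin{equation}\label{eq:rho}
0<\eta\lambda\le\beta\hi\rho\le(r+\eta+\hu)\lambda .
\end{equation}
Thus $J(\hx;u)\ge\hC/r$ for all $u$ by \eqref{eq:id}, which proves (1).

\smallskip
\emph{Step 2.} Comparison with the policy $u\equiv0$ shows that, for $i\le\delta$,
\[
V(s,i)\le m(\delta):=\int_0^\infty e^{-rt}f(\min\{1,\delta e^{\beta t}\})\dd t ,
\]
and $m(\delta)\to0$ as $\delta\downarrow0$. Tails of an optimal policy are optimal. So along an optimal trajectory, by Jensen's inequality,
\[
I(t)\le\delta\quad\Longrightarrow\quad \int_t^{t+1}uS\le m_1(\delta):=g^{-1}(e^rm(\delta)).
\]
If $I\le\delta$ on $[t_0,t]$, the equation for $R$ therefore gives
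\[
1-S(t)\le\delta+e^{-\eta(t-t_0)}+\frac{\gamma\delta}{\eta}+\frac{e^{\eta}\,m_1(\delta)}{1-e^{-\eta}} .
\]
Choose $\delta$ and $T$ so that the right-hand side is at most $(1-\hs)/2$ for $t-t_0\ge T$. Once $I$ has stayed in $(0,\delta]$ for a time $T$, it satisfies $I'\ge\frac12(\beta-\gamma)I$ until it exceeds $\delta$. Hence $I$ exceeds $\delta$ at some time. Since $I'\ge-\gamma I$, it never falls below $\iota:=\delta e^{-\gamma T}$ afterwards.

Suppose that $u(t)\to u_\infty$. By Lemma \ref{lem:basic}, a limit of the shifts $X(t_n+\cdot)$, $t_n\to\infty$, is an optimal trajectory with constant policy $u_\infty$. It converges to a steady state, which is again optimal. So $u_\infty=\hu$ by (1).

\smallskip
\emph{Step 3.} As $r\downarrow0$, $\Psi_r$ increases to $\Psi_0(i):=f'(i)-kg'(v(i))$, which is continuous and strictly increasing on $[0,i_0]$. So $i^\sharp$ decreases, and its limit is zero exactly when $\Psi_0(0)\ge0$. Since $i_1\le0$ means $\Ub\ge u_0$, (3) follows.
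\end{proof}

\subsection{Global Convergence}

In this subsection $\alpha=0$ and $\hx$ is the optimal steady state, which depends on $r$.

\begin{theorem}\label{thm:conv}
Let $\alpha=0$.
\begin{enumerate}
\item There is $r_0>0$, depending only on $\beta,\gamma,\eta,\Ub,f,g$, such that for $0<r<r_0$ the following holds. For every $x\in\M$ and every optimal policy $u$,
\begin{equation}\label{eq:conv}
X(t)\to\hx\ \text{ exponentially fast},\qquad u(t)\to\hu\qquad(t\to\infty).
\end{equation}
\item Let $C=\frac12(ai^2+b(us)^2)$ with $a,b>0$, and let $\Ub\le\min\{\gamma,a/(bk)\}$. Then the same conclusion holds whenever
\begin{equation}\label{eq:explicit}
\begin{aligned}
\kappa_1&:=\frac{2ra(\eta+k)}{3b\eta^2k^2}<1,\\
\kappa_2&:=\frac rk\Big[2\Big(2+\frac k\eta\Big)^2+4+\frac{2(k+\eta+\hu)}{\beta\hi}\Big]\le1 .
\end{aligned}
\end{equation}
\end{enumerate}
\end{theorem}

For general costs we write $a:=\max_{[0,1]}f''$, $b:=\min_Ug''$ and $\bar b:=\max_Ug''$, which agrees with the notation in (2). We also set $D:=\eta+\hu$ and
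\[
W:=V-\frac{\hC}{r}-\Pi,\qquad Q:=W-\rho\varphi=V-\frac{\hC}{r}-\lambda\xi-(\lambda+\rho)\zeta .
\]
By Lemma \ref{lem:id}, $W$ is the value function for the nonnegative running cost $L+r\rho\varphi$. The function $Q$ is $V$ minus an affine function, so a quadratic upper bound on $Q$ is a semiconcavity inequality for $V$ at $\hx$. We obtain one from two comparison policies. The function $G$ below is of the quadratic-plus-logarithmic type familiar from the uncontrolled model (cf.\ \cite{ORegan}).

\begin{lemma}\label{lem:comp}
Let $A\ge\max\{\frac a{2k},\frac{\bar b\hu}2,\frac{\beta\rho}{k+D}\}$ and $\ell\ge\lambda/(A\hi)$.
\begin{itemize}
\item[(a)] $0\le W\le AG$ on $\M$, where $G:=\frac12(\xi+\zeta)^2+\frac{k+D}{\beta}\varphi$.
\item[(b)] If $i<\hi$, then either $V(s,i)\le\hC/r$, or $V(s,i)\le V(\hs+\tilde\xi,\hi)$ for some point $(\hs+\tilde\xi,\hi)\in\M$ with $0\le\tilde\xi\le\max\{\xi,k\hi/\eta\}$.
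\item[(c)] $Q\le A\big(\frac23\xi^2+K\zeta^2\big)$ on $\M$, where $K:=2\big(\ell+\frac k\eta\big)^2+2\ell+\frac{2(k+D)}{\beta\hi}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Under the policy $u\equiv\hu$ we have $\omega=\hu\xi$, and so
\begin{equation}\label{eq:G}
(\xi+\zeta)'=-D\xi-k\zeta,\qquad G'=-D\xi^2-k\zeta^2,\qquad L\le\tfrac12a\zeta^2+\tfrac12\bar b\hu^2\xi^2 .
\end{equation}
Hence $L+r\rho\varphi\le A(rG-G')$. Integration against $e^{-rt}$ gives (a).

(b) Use the feedback $u=\hu\min\{1,\hs/S\}$ up to the first time $\tau\le\infty$ at which $I=\hi$. Before $\tau$ we have $I\le\hi$ and $uS\le\hv$, so $C\le\hC$. If $\tau=\infty$, then $V(s,i)\le\hC/r$. Otherwise
\[
V(s,i)\le(1-e^{-r\tau})\,\hC/r+e^{-r\tau}V(X(\tau)).
\]
Before $\tau$, whenever $\xi>0$ we have $\omega=0$ and $\xi'\le-\eta\xi+k\hi$. Thus $\xi(\tau)\le\max\{\xi(0),k\hi/\eta\}$. Also $\xi(\tau)\ge0$, because $I'(\tau)\ge0$.

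(c) If $i\ge\hi/2$, then $\varphi\le\zeta^2/\hi$. The claim follows from $Q\le W\le AG$, from $\frac12(\xi+\zeta)^2\le\frac23\xi^2+2\zeta^2$, and from $k>\eta$.

Let $i<\hi/2$, and put $q:=k\hi/\eta$ and $\xi_1:=\max\{\xi,q\}$. By (b) and (a), $V(s,i)-\hC/r\le\lambda\xi_1+A\xi_1^2/2$. We have $\xi_1-\xi\le q+\xi^-$, $\xi_1^2\le(\xi^+)^2+q^2$ and $\lambda\xi^-\le\frac A2(\xi^-)^2+\frac{\lambda^2}{2A}$. Therefore
\[
Q\le\lambda(\xi_1-\xi)+\frac A2\xi_1^2+(\lambda+\rho)|\zeta|
\le\frac A2\xi^2+\frac{(\lambda+Aq)^2}{2A}+(\lambda+\rho)|\zeta| .
\]
It remains to insert $\lambda\le A\ell\hi$, $\rho\le A(k+D)/\beta$ and $\hi<2|\zeta|$.
\end{proof}

The next lemma turns such a bound into convergence. It tolerates an error of the form $\xi h(i)$, because this is a time derivative along every trajectory.

\begin{lemma}\label{lem:crit}
Let $\mu:=b\eta k/(\eta+k)$. Suppose that there are $\theta<\mu/2$ and a piecewise continuous function $h$, with $h(i)/(i-\hi)$ bounded, such that
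\begin{equation}\label{eq:crit}
rQ\le B_f+\theta(\eta\xi^2+k\zeta^2)+\xi h(i)\qquad\text{on }\M .
\end{equation}
Then \eqref{eq:conv} holds for every $x\in\M$ and every optimal policy.
\end{lemma}

\begin{proof}
Along an optimal trajectory, the dynamic programming principle gives, a.e.,
\[
W'=rW-L-r\rho\varphi=rQ-L\le rQ-B_f-\tfrac12b\omega^2 .
\]
By \eqref{eq:dev}, the function $G_0:=\frac12(\xi+\zeta)^2+\frac{k+\eta}{\beta}\varphi$ satisfies
\[
G_0'=-\eta\xi^2-k\zeta^2-(\xi+\zeta)\omega\le-\tfrac12(\eta\xi^2+k\zeta^2)+\frac{\eta+k}{2\eta k}\,\omega^2 .
\]
The function $\Gamma(i):=\int_{\hi}^i\frac{h(j)}{\beta j}\dd j$ satisfies $\Gamma(I)'=\xi h(I)$ a.e. Hence $\mathcal E:=W+\mu G_0-\Gamma$ obeys
\[
\mathcal E'\le-(\mu/2-\theta)(\eta\xi^2+k\zeta^2).
\]

By Theorem \ref{thm:persist}(2) and Lemma \ref{lem:basic}(c), the trajectory stays in a compact subset of $\M$. Let $d(t):=|X(t)-\hx|$. On that subset $|\mathcal E|\le c_1d^2$, by Lemma \ref{lem:comp}(a). So $d\in L^2(\R_+)$. As $d$ is Lipschitz, $d\to0$, and then $\mathcal E\to0$. It follows that
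\[
\int_t^\infty d^2\le c_2\,\mathcal E(t)\le c_1c_2\,d(t)^2 ,
\]
so the left-hand side decays exponentially. The Lipschitz property gives $d(t)^3\le c_3\int_t^\infty d^2$, so $d$ decays exponentially too. Finally $u(t)\to\hu$ by Lemma \ref{lem:control}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
\emph{Step 1: quadratic costs.} The hypotheses of (2) give $r\le k$ and $D\le k$. By \eqref{eq:euler}, $\lambda\le a\hi/(r+k)$. By \eqref{eq:rho},
\[
\frac{\beta\rho}{k+D}\le\frac{a(r+D)}{(r+k)(k+D)}\le\frac a{2k},
\]
since $(r+k)(k+D)-2k(r+D)=(k-r)(k-D)\ge0$. Also $b\hu/2\le a/(2k)$. So Lemma \ref{lem:comp} applies with $A=a/(2k)$ and $\ell=2$, and part (c) reads
\[
rQ\le\kappa_1\frac{\mu}{2}\,\eta\xi^2+\kappa_2B_f .
\]
Lemma \ref{lem:crit}, with $h=0$, proves (2).

\smallskip
\emph{Step 2: the regular case.} We turn to (1). By \eqref{eq:euler} and \eqref{eq:rho},
\begin{equation}\label{eq:bounds}
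\lambda\le f'(1)/k,\qquad r\rho\le f'(1).
\end{equation}
Suppose that $\hi$ has a positive limit as $r\downarrow0$. Then $\rho$ stays bounded by \eqref{eq:rho}, so $A$ and $K$ can be chosen bounded. Lemma \ref{lem:comp}(c) gives \eqref{eq:crit}, with $h=0$, for all small $r$.

By Theorem \ref{thm:persist}(3), the only other possibility is that $\hi\to0$, which we assume from now on. Then $\hv\to v_0$. For small $r$ we have $\hu>0$, hence $\nu\ge0$ and $\lambda\ge g'(v_0/2)>0$. Below, $c_1,c_2,\dots$ are positive constants that depend only on $\beta,\gamma,\eta,\Ub,f,g$. From \eqref{eq:rho} and \eqref{eq:bounds},
\begin{equation}\label{eq:sing}
c_1\le\rho\hi\le c_2,\qquad \rho\to\infty,\qquad \hi\ge c_3r .
\end{equation}

\smallskip
\emph{Step 3: a global bound.} We show that, for small $r$,
\begin{equation}\label{eq:global}
Q\le c_4|\ln r|\qquad\text{on }\M .
\end{equation}
Start from a point with $i\ge\hi$ and use $u\equiv\hu$, so that
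\[
C-\hC=f'(\hi)\zeta+g'(\hv)\hu\,\xi+L .
\]
Initially $\varphi\le1$, so $\int_0^\infty L\dd t\le c_5$ by \eqref{eq:G}. Next, $\beta\int_0^t\xi=y(t)-y(0)\le|\ln\hi|$. Finally, $Y:=\xi+\zeta+Dy/\beta$ satisfies $Y'=-k\zeta$. It is at least $-1$ when $\zeta\ge0$, in particular at time $0$, and it increases when $\zeta<0$. So $Y\ge-1$ at all times, and
\[
k\int_0^t\zeta=Y(0)-Y(t)\le3+D|\ln\hi|/\beta .
\]
By \eqref{eq:sing}, $\int_0^t(C-\hC)\le c_6|\ln r|$ for all $t$. Integration by parts gives $V-\hC/r\le c_6|\ln r|$ for $i\ge\hi$, and Lemma \ref{lem:comp}(b) extends this to $\M$. Since $Q\le V-\hC/r+\lambda+(\lambda+\rho)\hi$, we obtain \eqref{eq:global}.

\smallskip
\emph{Step 4: a local bound.} Fix $0<\varepsilon<\min\{1,\beta/(2k)\}$ and put
\[
B:=\frac{\beta-k\varepsilon}{D}\in\Big[\frac{\beta}{2(\eta+\Ub)},\frac\beta\eta\Big],\qquad H:=B\xi\zeta+\frac\varepsilon2\xi^2 .
\]
We show that there is $\delta>0$, independent of $r$, such that for small $r$
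\begin{equation}\label{eq:local}
Q\le\rho H\qquad\text{whenever }|\xi|\le\delta,\ i\le\delta .
\end{equation}
Under $u\equiv\hu$, \eqref{eq:dev} gives
\[
(\varphi+H)'=-\varepsilon D\xi^2-Bk\zeta^2+\beta I\big((B-\varepsilon)\xi^2-B\xi\zeta\big).
\]
So there are $\delta_1,\sigma>0$, independent of $r$, with $(\varphi+H)'\le-\sigma(\xi^2+\zeta^2)$ while $I\le\delta_1$. As $\rho\to\infty$, \eqref{eq:G} gives $L/\rho-rH\le\sigma(\xi^2+\zeta^2)$ for small $r$. Hence, while $I\le\delta_1$,
\[
L+r\rho\varphi\le\rho\big(r(\varphi+H)-(\varphi+H)'\big).
\]
If $I\le\delta_1$ for all time, integration yields $W\le\rho(\varphi+H)$, that is, $Q\le\rho H$.

To ensure this, start with $|\xi|\le\delta$ and $i\le\delta$, and take $r$ so small that $k\hi/\eta\le\delta$. Up to the first time $\tau\in[0,\infty]$ at which $I\ge\hi$ we have $I\le\delta$ and, as in Lemma \ref{lem:comp}(b), $\xi\le\delta$. If $\tau<\infty$, then $|\xi(\tau)|\le\delta$ and $\varphi(\tau)\le\delta$. The function $\frac\beta2\xi^2+k\varphi$ has derivative $-\beta(D+\beta I)\xi^2\le0$. So $\varphi\le\delta+\beta\delta^2/(2k)$ after $\tau$. Since $y\le I/(2\hi)$, we have $I\le2\varphi+2\hi$. Thus $I\le4\delta+\beta\delta^2/k$ for all time, which is at most $\delta_1$ for small $\delta$. This proves \eqref{eq:local}.

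\smallskip
\emph{Step 5: conclusion.} Let $h(i):=r\rho B\,\zeta\,\mathbf 1_{\{i<\varepsilon\delta\}}$, and note that $r\rho B\le f'(1)\beta/\eta$. Take $r$ so small that also
\[
\hi\le\varepsilon\delta/2,\qquad c_4r|\ln r|\le\varepsilon(\varepsilon\delta/2)^2 .
\]
There are three cases.
\begin{itemize}
\item If $i<\varepsilon\delta$ and $|\xi|\le\delta$, then $rQ-\xi h\le\frac12f'(1)\varepsilon\xi^2$ by \eqref{eq:local} and \eqref{eq:bounds}.
\item If $i<\varepsilon\delta$ and $|\xi|>\delta$, then $|\zeta|\le\varepsilon|\xi|$, so $|\xi h|\le f'(1)\beta\varepsilon\xi^2/\eta$. Moreover $rQ\le\varepsilon\xi^2$ by \eqref{eq:global}.
\item If $i\ge\varepsilon\delta$, then $h=0$ and $\zeta\ge\varepsilon\delta/2$, so $rQ\le\varepsilon\zeta^2$ by \eqref{eq:global}.
\end{itemize}
In all cases $rQ-\xi h\le c_7\,\varepsilon(\eta\xi^2+k\zeta^2)$. If $\varepsilon$ was chosen with $c_7\varepsilon<\mu/2$, then \eqref{eq:crit} holds for all small $r$, and Lemma \ref{lem:crit} completes the proof.
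\end{proof}

\subsection{Optimal Cycles}

We now allow $\alpha>0$. Since $\beta S=\gamma+(\ln I)'$,
\begin{equation}\label{eq:concave}
\int_0^\infty e^{-rt}\alpha S\dd t=\frac{\alpha\hs}{r}-\frac\alpha\beta\ln i+\frac{\alpha r}{\beta}\int_0^\infty e^{-rt}\ln I\dd t .
\end{equation}
So a linear cost on the susceptibles acts as a \emph{concave} cost on prevalence, and it rewards fluctuations. We first show that the planner must cycle when no steady state is optimal.

\begin{proposition}\label{prop:PB}
Suppose that $\Ub<u_0$ and that no steady state is optimal. Then the $\omega$-limit set of every optimal trajectory is the orbit of a nonconstant periodic optimal trajectory in $\M$, and no optimal policy has a limit.
\end{proposition}

\begin{proof}
\emph{Step 1.} While $I\le\delta$, every policy gives $S'\ge\eta(1-\delta)-(\eta+\Ub+\beta\delta)S$. Since $\eta/(\eta+\Ub)>\hs$, for small $\delta$ this forces $I$ to grow exponentially after a bounded delay. As in the proof of Theorem \ref{thm:persist}, $\inf I>0$. So every trajectory stays in a compact subset of $\M$.

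Along an optimal trajectory $I$ has no limit. Otherwise $\beta(S-\hs)=(\ln I)'\to0$ by Barbalat's lemma, and the limit of $X$ would be an optimal steady state by Lemma \ref{lem:basic}(b). By Lemma \ref{lem:basic}(d), no optimal policy is constant. Passing to limits of shifts, we see that no optimal policy has a limit.

\smallskip
\emph{Step 2.} Let $Z$ be an optimal trajectory with policy $u$. Suppose that $Z(t_1)=Z(t_2)$, where $t_1<t_2$ and $u$ is not constant on $[0,t_1]$. Any optimal policy for $Z(t_1)$ can be appended to $u|_{[0,t_1]}$ without losing optimality. By Lemma \ref{lem:branch} it therefore equals $u(t_1+\cdot)$. This applies to $u(t_2+\cdot)$. So the optimal trajectory from $Z(t_1)$ is unique and periodic, and it is nonconstant by Step 1.

\smallskip
\emph{Step 3.} Let $X$ be optimal, with $\omega$-limit set $\Omega$. By Step 2, either $X$ is eventually periodic and we are done, or $X$ is injective on some $[t_0,\infty)$. Assume the latter. Let $Z$ be a limit of shifts of $X$ to infinity. It is an optimal trajectory contained in $\Omega$. Its second component is $C^1$ and has no limit, so it has a regular value $j$ strictly between its lower and upper limits. Then $Z$ meets the half-line $\Sigma:=\{(s,j):s>\hs\}$ at arbitrarily large times.

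For $\varepsilon>0$ let $\Sigma_\varepsilon:=\{(s,j):s\ge\hs+\varepsilon\}$. Whatever the policy, $I'>0$ on $\Sigma_\varepsilon$, so $X$ hits $\Sigma_\varepsilon$ at a discrete set of times. After $t_0$, the arc of $X$ between two consecutive hits and the segment joining its ends form a Jordan curve. Later on, $X$ cannot meet the arc, by injectivity, and can cross the segment only upwards. As in the classical Poincar\'e--Bendixson theorem, the hitting points are therefore monotone along $\Sigma_\varepsilon$. Every point of $\Omega$ in the relative interior of $\Sigma_\varepsilon$ is a limit of hitting points. Since $\varepsilon$ is arbitrary, $\Omega\cap\Sigma$ is a single point $x_0$.

Thus $Z$ visits $x_0$ at arbitrarily large times. By Step 2, the optimal trajectory $Z_0$ from $x_0$ is unique and periodic, with period $T$, say. Fix $\varepsilon$ with $x_0$ in the relative interior of $\Sigma_\varepsilon$, and let $t_n$ be the successive hitting times of $X$. Then $X(t_n)\to x_0$. By Lemma \ref{lem:basic}(b) and uniqueness, $X(t_n+\cdot)\to Z_0$ uniformly on $[0,2T]$. As $Z_0$ crosses $\Sigma_\varepsilon$ at time $T$, we have $t_{n+1}-t_n\le2T$ for large $n$. Hence $\Omega$ is the orbit of $Z_0$.
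\end{proof}

\begin{theorem}\label{thm:cycles}
Let $r>0$ satisfy
\begin{equation}\label{eq:weak}
\Big(\eta+\beta i_0+\frac r2\Big)^2<2\eta(\beta-\gamma).
\end{equation}
Then there is $\Ub_0>0$ with the following property. For every $\Ub\in(0,\Ub_0)$ and every $f$ as in Assumption \ref{ass}, there is a nonempty open set of $(\alpha,c,b)\in(0,\infty)^3$ such that, for the cost
\[
C(s,i,u)=\alpha s+f(i)+c\,us+\tfrac12b(us)^2,
\]
every optimal trajectory from every $x\in\M$ approaches a nonconstant periodic orbit, and no optimal policy has a limit.
\end{theorem}

\begin{proof}
A direct computation gives
\[
P_i(0)P_i(r)-P_i(r/2)^2=\frac{r^2}{4}\Big(2k\beta i-\big(\eta+\beta i+\tfrac r2\big)^2\Big).
\]
Since $k\beta i_0=\eta(\beta-\gamma)$, this is positive at $i=i_0$ by \eqref{eq:weak}. So we can choose $c_0>0$ such that
\begin{equation}\label{eq:window}
P_i(r/2)^2<(r+k)\beta^2i\,(c_0+v(i))<P_i(0)P_i(r)
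\end{equation}
at $i=i_0$. By continuity there is $\Ub_0\in(0,u_0)$ such that \eqref{eq:window} holds on $[i_1,i_0]$ whenever $\Ub<\Ub_0$.

The right inequality in \eqref{eq:window} says that $N(i):=(c_0+v(i))P_i(r)$ has a negative derivative. Choose $\alpha_0$ with $N(i_0)<r\alpha_0<N(i_1)$, and take $(\alpha,c)=b(\alpha_0,c_0)$. Then
\[
\Lambda(i)/b=\beta if'(i)/b+r\alpha_0-N(i).
\]
For large $b$ we get $\Lambda(i_1)<0<\Lambda(i_0)$, so the steady states with $\hu=\Ub$ and $\hu=0$ violate \eqref{eq:first}. At $z=r/2$, the left-hand side of \eqref{eq:second} divided by $b$ is
\[
P_{\hi}(r/2)^2-(r+k)\beta^2\hi\,(c_0+\hv)+\beta^2\hi\big(f'(\hi)+\hi f''(\hi)\big)/b .
\]
For large $b$ this is negative on all of $[i_1,i_0]$, by the left inequality in \eqref{eq:window}. These strict inequalities persist under small changes of $(\alpha,c,b)$. By Proposition \ref{prop:nec} no steady state is optimal, and Proposition \ref{prop:PB} applies.
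\end{proof}

\begin{remark}
The polynomial $P_{i_0}$ is the characteristic polynomial of the uncontrolled endemic equilibrium. So \eqref{eq:weak} holds for all small $r$ exactly when the damping ratio of that equilibrium is below $1/\sqrt2$. The waves are created by the planner, since every constant policy leads to a steady state by Lemma \ref{lem:basic}(d).

Cycles do not require a susceptible to cost more than an infected person. Adding a positive multiple of $(r+\eta)s+(r+k)i+us$ to $C$ preserves Assumption \ref{ass} and the optimal policies, because the discounted integral of this expression is $\eta/r+s+i$ under every policy.
\end{remark}

\section{A Case Study with Quadratic Costs}\label{sec:case}

The benchmark of \cite[Section 4.1]{FFT}, with time in weeks, has $C=\frac12(ai^2+b(us)^2)$ and
\[
\beta=0.7,\quad\gamma=\tfrac13,\quad\eta=\tfrac7{180},\quad r=\tfrac{0.005}{52},\quad a=0.08,\quad b=0.016,\quad\Ub=\tfrac7{120}.
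\]
The numbers below come from evaluating the formulas of Section \ref{sec:main}. No differential equation is solved numerically.

\subsection{The limit of the optimal policy}

Table \ref{tab} lists the benchmark and the variations of $\eta$ and $\mathcal R_o$ considered in \cite{FFT}. We vary $\mathcal R_o$ through $\beta$. In every row $\Ub\le\min\{\gamma,a/(bk)\}$.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline
 & $u_0$ & $\hu$ & $\hi$ & $\kappa_1$ & $\kappa_2$\\
\hline
benchmark & $0.0428$ & $0.0416$ & $0.00149$ & $0.63$ & $0.29$\\
$\mathcal R_o=3/2$ & $0.0194$ & $0.0189$ & $0.00096$ & $0.63$ & $0.53$\\
$\mathcal R_o=3$ & $0.0778$ & $\Ub$ & $0.0174$ & $0.63$ & $0.08$\\
$\eta=7/60$ & $0.1283$ & $\Ub$ & $0.0741$ & $0.07$ & $0.02$\\
$\eta=7/360$ & $0.0214$ & $0.0209$ & $0.00071$ & $2.5$ & $0.65$\\
\hline
\end{tabular}
\medskip
\caption{The elimination rate $u_0$, the optimal steady state, and the quantities in \eqref{eq:explicit}, rounded.}\label{tab}
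\end{table}

In the first four rows, Theorem \ref{thm:conv}(2) shows that every optimal policy converges to $\hu$. In the last row the criterion is not met. There Theorem \ref{thm:persist} still shows that the disease persists and that $\hu$ is the only possible limit of the policy.

The simulations in \cite{FFT} give the limit $\Ub\approx0.058$ in the benchmark and about $0.028$ for $\mathcal R_o=3/2$. Both exceed $u_0$, so neither can be the limit of an optimal policy. In both cases the optimal rate settles at about $97\%$ of $u_0$, and prevalence at roughly $0.15\%$ and $0.1\%$, respectively.

The value $r=0.005/52$ stated in \cite{FFT} corresponds to $0.5\%$ a year, although it is described there as $5\%$. At $5\%$ a year the benchmark does not satisfy \eqref{eq:explicit}. Theorem \ref{thm:persist} excludes elimination at either rate.

\subsection{Adding a cost on the susceptibles}

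Keep the benchmark values of $\beta,\gamma,\eta,r$. They satisfy \eqref{eq:weak}, which for these epidemiological parameters holds for all $r\le0.18$ per week. For a concrete example with cycles, take
\[
\Ub=0.02<u_0,\qquad C(s,i,u)=0.72\,s+\tfrac12\big(0.003\,i^2+(us)^2\big).
\]
Here $\Lambda(i)=0.003\beta i^2+0.72\,r-v(i)P_i(r)$, with $0.72\,r\approx6.92\cdot10^{-5}$. We have $\Lambda(i_0)>0$ and $\Lambda(i_1)\approx(7.10-7.24)\cdot10^{-5}<0$. So \eqref{eq:first} leaves only the zeros of $\Lambda$ in $(i_1,i_0)$.

As a function of $v=v(i)\in[0,\Ub\hs]$, the product $vP_i(r)$ is increasing, and it is below $6.8\cdot10^{-5}$ at $v=0.0075$. Hence every zero has $\hv>0.0075$, and so $0.02<\beta\hi<0.0243$. Choose $z$ with $\operatorname{Re}z=r/2$ and $(\operatorname{Im}z)^2=P_{\hi}(r/2)$. Then
\[
|P_{\hi}(z)|^2=P_{\hi}(r/2)\,(\eta+\beta\hi+r)^2<0.0015\,\beta\hi .
\]
The left-hand side of \eqref{eq:second}, divided by $\beta\hi$, is therefore less than
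\[
0.0015+0.006\,\beta\hi-\beta k\hv<0.0015+0.00015-0.0019<0 .
\]
No steady state is optimal. By Proposition \ref{prop:PB}, every optimal trajectory approaches a periodic orbit.

\section{Conclusions}\label{sec:concl}

Under Assumption \ref{ass}, a discounting planner who pays only for infections and doses never eliminates a SIRS disease with $\mathcal R_o>1$. If the planner is patient enough, every optimal policy leads to one explicit endemic state. A linear cost on the susceptibles can instead make recurrent waves optimal from every initial state, when the uncontrolled equilibrium is weakly damped and capacity is small.

The main question left open is whether convergence holds at every discount rate when $\alpha=0$. The construction of Theorem \ref{thm:cycles} cannot give a counterexample, since an optimal steady state always exists in that case, but we have not excluded an optimal cycle that coexists with it. We also do not know whether the periodic orbit of Theorem \ref{thm:cycles} is the same for all initial states.

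\appendix

\section{Technical Results}

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] $V$ is continuous on $\M$, and optimal policies exist. Tails of optimal policies are optimal. An optimal policy remains optimal if a tail is replaced by another optimal policy for the state reached.
\item[(b)] Let $x_n\to x\in\M$ and let $u_n$ be optimal for $x_n$. Along a subsequence, $u_n$ converges weakly$^*$ to an optimal policy for $x$, and the trajectories converge locally uniformly.
\item[(c)] A trajectory with $\inf I>0$ stays in a compact subset of $\M$.
\item[(d)] If the policy is constant and $\inf I>0$, the trajectory converges to a steady state.
\end{itemize}
\end{lemma}

\begin{proof}
By Gronwall's lemma and the boundedness of $C$, the functions $J(\cdot\,;u)$ are equicontinuous, so $V$ is continuous. Let $x_n\to x$ and $u_n\to u$ weakly$^*$. Since \eqref{eq:SI} is affine in $u$, the trajectories converge locally uniformly and $u_nS_n\to uS$ weakly$^*$. Convexity of $g$ gives $J(x;u)\le\liminf J(x_n;u_n)$. Weak$^*$ compactness now gives existence and (b). The rest of (a) is the dynamic programming principle.

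Part (c) follows from $R'\ge\gamma\inf I-\eta R$ and $S'\ge\eta R-(\beta+\Ub)S$.

For a constant policy $u$, the energy
\begin{equation}\label{eq:energy}
E:=\frac\beta2(S-\hs)^2+kI-(v_0-u\hs)\ln I
\end{equation}
satisfies $E'=-\beta(\eta+u+\beta I)(S-\hs)^2$. If $\inf I>0$, then $E$ is bounded, and Barbalat's lemma gives first $S\to\hs$ and then $S'\to0$. Hence $kI\to v_0-u\hs$, which proves (d).
\end{proof}

We use the infinite-horizon maximum principle without transversality conditions \cite{Halkin}. If $u$ is optimal, there are $p_0\ge0$ and a locally absolutely continuous $p=(p_s,p_i)$, with $(p_0,p(t))\ne0$ for all $t$, such that a.e.
\begin{equation}\label{eq:adj}
\begin{aligned}
p_s'&=(r+\eta+\beta I+u)p_s-\beta Ip_i-p_0\big(\alpha+ug'(uS)\big),\\
p_i'&=(r+\gamma-\beta S)p_i+(\beta S+\eta)p_s-p_0f'(I),
\end{aligned}
\end{equation}
and $u(t)$ minimizes $w\mapsto p_0g(wS(t))-p_s(t)wS(t)$ over $U$.

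For $(p_0,p_s)\neq0$ the minimizer $U^\star(S,p_0,p_s)$ is unique and depends continuously on its arguments. For $p_0=1$ it is locally Lipschitz in $(S,p_s)$, because $g''>0$. If $p_0=0$, then $p_s'=-\beta Ip_i\ne0$ at each zero of $p_s$. In that case the zeros are isolated, and $u$ switches between $0$ and $\Ub$ exactly at these zeros.

\begin{lemma}\label{lem:branch}
Let $u$ and $\tilde u$ be optimal for the same initial state and equal on $[0,T]$. If $u$ is not a.e.\ constant on $[0,T]$, then $u=\tilde u$.
\end{lemma}

\begin{proof}
Let $(p_0,p)$ and $(\tilde p_0,\tilde p)$ be multipliers. Suppose that one of $p_0,\tilde p_0$ is positive. Then $u$ is continuous and nonconstant on $[0,T]$, so $0<u<\Ub$ on some interval. Hence both are positive, and we normalize them to $1$. On that interval $p_s=g'(uS)=\tilde p_s$, and then $p_i=\tilde p_i$ by \eqref{eq:adj}. The two state--costate pairs solve the same locally Lipschitz system, so they coincide.

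Suppose that $p_0=\tilde p_0=0$. Then $u$ switches at some $t_0\in(0,T)$. There $p_s=\tilde p_s=0$, and the direction of the switch shows that $p_i$ and $\tilde p_i$ have the same sign. After rescaling, $p(t_0)=\tilde p(t_0)$. Let $[0,\tau)$ be the largest interval on which $u=\tilde u$. If $\tau<\infty$, the states and costates agree at $\tau$. Their values determine the sign of $p_s$ and $\tilde p_s$ just after $\tau$, so $u=\tilde u$ there too. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:control}
If an optimal trajectory converges to a steady state $\hx$, then its policy converges to $\hu$.
\end{lemma}

\begin{proof}
Take the representative $u(t)=U^\star(S(t),p_0,p_s(t))$, with any value in $U$ where this is undefined. Let $t_n\to\infty$ and $u_n:=u(t_n+\cdot)$. By \eqref{eq:SI}, $u_n\to\hu$ weakly$^*$ on $[-1,1]$. Normalize the shifted multipliers to have norm one at time $0$. By \eqref{eq:adj} they are bounded and equi-Lipschitz on $[-1,1]$. So a subsequence converges uniformly to some $(\bar p_0,\bar p)$, of norm one at time $0$.

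Suppose that $\bar p_0=\bar p_s(0)=0$. Then $\bar p_i(0)\ne0$, and \eqref{eq:adj} gives $\bar p_s'=-\beta\hi\bar p_i+O(|\bar p_s|)$. So $\bar p_s$ changes sign strictly at $0$. It follows that $u_n\to0$ pointwise on one side of $0$ and $u_n\to\Ub$ on the other, which contradicts weak$^*$ convergence to a constant.

Hence $(\bar p_0,\bar p_s)\ne0$ near $0$. There $u_n$ converges uniformly to the continuous function $U^\star(\hs,\bar p_0,\bar p_s(\cdot))$, which must equal $\hu$. Thus every sequence $t_n\to\infty$ has a subsequence with $u(t_n)\to\hu$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AP} A.B.~Abel, S.~Panageas, \emph{Social distancing, vaccination and the paradoxical optimality of an endemic equilibrium}, NBER Working Paper 27742 (2020, revised 2021).

\bibitem{BH} S.~Barrett, M.~Hoel, \emph{Optimal disease eradication}, Environ. Dev. Econ. 12 (2007), 627--652.

\bibitem{BFG} S.~Bittanti, G.~Fronza, G.~Guardabassi, \emph{Periodic control: a frequency domain approach}, IEEE Trans. Automat. Control 18 (1973), 33--38.

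\bibitem{CS} F.~Colonius, M.~Sieveking, \emph{Asymptotic properties of optimal solutions in planar discounted control problems}, SIAM J. Control Optim. 27 (1989), 608--630.

\bibitem{FFT} S.~Federico, G.~Ferrari, M.-L.~Torrente, \emph{Optimal vaccination in a SIRS epidemic model}, arXiv:2206.03284. References are to the version of June 2022.

\bibitem{GGHKW} V.~Gaitsgory, L.~Gr\"une, M.~H\"oger, C.M.~Kellett, S.R.~Weller, \emph{Stabilization of strictly dissipative discrete time systems with discounted optimal control}, Automatica 93 (2018), 311--320.

\bibitem{GGT} V.~Gaitsgory, L.~Gr\"une, N.~Thatcher, \emph{Stabilization with discounted optimal control}, Systems Control Lett. 82 (2015), 91--98.

\bibitem{GP} P.-Y.~Geoffard, T.~Philipson, \emph{Disease eradication: private versus public vaccination}, Amer. Econ. Rev. 87 (1997), 222--230.

\bibitem{GLN} A.~Goenka, L.~Liu, M.-H.~Nguyen, \emph{Modelling optimal lockdowns with waning immunity}, Econom. Theory 77 (2024), 197--234.

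\bibitem{Grass} D.~Grass, S.~Wrzaczek, J.P.~Caulkins, G.~Feichtinger, R.F.~Hartl, P.M.~Kort, M.~Kuhn, A.~Prskawetz, M.~Sanchez-Romero, A.~Seidl, \emph{Riding the waves from epidemic to endemic: viral mutations, immunological change and policy responses}, Theor. Popul. Biol. 156 (2024), 46--65.

\bibitem{Halkin} H.~Halkin, \emph{Necessary conditions for optimal control problems with infinite horizons}, Econometrica 42 (1974), 267--272.

\bibitem{Melhani} L.R.~Melhani, L.~Gr\"une, A.~Sferlazza, D.~Persano Adorno, F.~D'Ippolito, A.~Firenze, \emph{Optimal control of pandemic dynamics via model predictive control: a health--economic trade-off analysis}, arXiv:2607.11306 (2026).

\bibitem{ORegan} S.M.~O'Regan, T.C.~Kelly, A.~Korobeinikov, M.J.A.~O'Callaghan, A.V.~Pokrovskii, \emph{Lyapunov functions for SIR and SIRS epidemic models}, Appl. Math. Lett. 23 (2010), 446--448.

\bibitem{Rock} R.T.~Rockafellar, \emph{Saddle points of Hamiltonian systems in convex Lagrange problems having a nonzero discount rate}, J. Econom. Theory 12 (1976), 71--113.

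\bibitem{Sch} J.A.~Scheinkman, \emph{On optimal steady states of $n$-sector growth models when utility is discounted}, J. Econom. Theory 12 (1976), 11--30.

\end{thebibliography}

\end{document}
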